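# On the Optimal Order of Linearization in Newton's Method with Function Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator between Banach spaces is split into $n$ parts whose derivatives have Lipschitz constants $K_i$, and the Kantorovich condition $2K\eta\le 1$ holds with $K=\sum K_i$. Each evaluation of one part and its derivative has a price, and all other operations are free. We determine exactly the least error that a deterministic algorithm with a given budget can guarantee in every Banach space. It is attained by a Newton scheme that renews one linearization at a time. In the limiting case $2K\eta=1$, with prices proportional to the $K_i$, the best asymptotic error reduction for the price of one Newton step is at most 3. It tends to 3 for many equal parts, whereas Newton's method gives 2. For two parts and arbitrary prices, again in the limiting case, an evenly spread order is optimal up to a constant factor and has a strictly better rate than Newton's method. For uncountably many price ratios, no periodic order attains this rate.

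**AMS subject classifications:** 65J15, 65H10, 65Y20, 49M15, 68R15

**Key words:** Newton's method, function splitting, majorizing sequence, semilocal convergence, optimal algorithm, balanced word.

## 1. Introduction

Throughout, $\mathscr X$ and $\mathscr Y$ are real Banach spaces, $\mathscr D\subset\mathscr X$ is open and convex, and $\overline U(u_0,r)$ is the closed ball with center $u_0$ and radius $r$. We are given Fréchet differentiable functions $f_i:\mathscr D\to\mathscr Y$, their sum

$$F=f_1+\dots+f_n, \tag{1.1}$$

and the equation

$$F(u)=0. \tag{1.2}$$

When $n=2$, the parts are also called $f$ and $g$.

The parts of an operator often describe different physical effects or different blocks of data, and are computed by different routines at different costs. Newton's method linearizes all of them at every iterate. The generalized Newton scheme of Uko and Adeyeye [16], analyzed further by Argyros and Hilout [1], linearizes only $f$ and leaves a nonlinear subproblem. If that subproblem is solved by Newton's method, then $g$ is linearized infinitely often for each linearization of $f$. These two extremes suggest a question that we have not found in the literature: *if every evaluation is charged, in what order should the parts be linearized, and can an algorithm of another kind do better?*

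We answer it under the Kantorovich condition $2K\eta\le1$, where $K$ is the sum of the Lipschitz constants $K_i$ of the $f_i'$. Algorithms are deterministic, and only evaluations of pairs $(f_i,f_i')$ are charged. The upper bounds hold in every Banach space, and the lower bounds are proved in $\ell_1$.

* For every budget, some order of linearization is exactly optimal among all algorithms (Theorem 3.2).
* For equal constants and equal prices, the cyclic order is optimal. When $2K\eta=1$, its asymptotic error reduction for the price of one Newton step is $q^n$, where $q^{n+1}=q+2$. This factor increases from 2 to 3 with $n$. No splitting with prices proportional to the $K_i$ gives more than 3 (Theorem 3.3).
* For $n=2$ and $2K\eta=1$, it is optimal up to a constant factor to linearize $f$ at the steps $m$ at which $\lfloor m\rho\rfloor$ increases, and $g$ at the others. The frequency $\rho$ is a devil's staircase function of the price ratio, and the rate always exceeds that of Newton's method (Theorem 3.4). For $3/8\le K\eta\le1/2$, this determines the cost of any accuracy up to an additive constant (Theorem 3.5).

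The bounds of Gragg and Tapia [5] and of Potra and Pták [14] are sharp for Newton's iterates, so the gain has to come from changing the method. The scheme we use is known in minimization. With the cyclic order it is the incremental Newton method of Rodomanov and Kropotov [15], and with a random order it is the method of Kovalev, Mishchenko and Richtárik [8]. Those papers give convergence rates for strongly convex sums. The complexity bounds for higher-order minimization of sums in [2, 17, 18] concern other classes of problems and hold up to constant or logarithmic factors.

Our lower bound uses the resisting oracle technique of Nemirovsky and Yudin [13]. Evenly spread orders are known to be optimal in other scheduling problems; see Hajek [6], Mairesse and Vuillon [10], Bousch and Mairesse [3], and Dance and Silander [4]. We borrow from [3, 4] the passage from an optimality equation to a threshold rule and then to a balanced word. A staircase with an exceptional set of dimension zero was found for matrix products by Morris and Sidorov [11].

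## 2. Preliminaries

Fix positive constants $\eta,K_1,\dots,K_n$, and put $K=\sum K_i$ and $\kappa_i=K_i/K$. We assume that $F'(u_0)^{-1}$ exists for some $u_0\in\mathscr D$, and that

$$\|F'(u_0)^{-1}F(u_0)\|\le\eta, \tag{2.1}$$

$$\|F'(u_0)^{-1}(f_i'(x)-f_i'(y))\|\le K_i\|x-y\|,\qquad x,y\in\mathscr D,\quad 1\le i\le n, \tag{2.2}$$

$$2K\eta\le1,\qquad \overline U(u_0,t_\star)\subset\mathscr D. \tag{2.3}$$

Here $t_\star=(1-\Delta)/K$, with $\Delta=\sqrt{1-2K\eta}$, is the smaller zero of $p(t)=\eta-t+Kt^2/2$. We call $\Delta=0$ the *limiting case*.

**Theorem 2.1** (Kantorovich [7]; see also [5]). *Under (2.1)–(2.3), Eq. (1.2) has exactly one solution $u^\star$ in $\overline U(u_0,t_\star)$, and Newton's iterates*

$$u_{m+1}=u_m-F'(u_m)^{-1}F(u_m) \tag{2.4}$$

*converge to it. In the limiting case $\|u^\star-u_m\|\le2^{-m}/K$, with equality for $F=p$ and $u_0=0$.*

The generalized Newton scheme of [1, 16] is

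$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0. \tag{2.5}$$

To compare different orders, call a finite or infinite word $w=i_1i_2\cdots$ in the letters $1,\dots,n$ a *schedule*. At step $m\ge1$, only the part $f_{i_m}$ is evaluated, at the point $u_m$. Let $\pi_i(m)$ be the last $k\le m$ with $i_k=i$, or $0$ if there is none. We write $m'=\pi_{i_m}(m-1)$. For $m\ge0$, the next iterate solves the linear equation

$$\sum_{i=1}^n\Big[f_i(u_{\pi_i(m)})+f_i'(u_{\pi_i(m)})(u_{m+1}-u_{\pi_i(m)})\Big]=0. \tag{2.6}$$

Thus the data at $u_0$ and $N$ further evaluations produce $u_{N+1}$. For $n=2$ we use the letters $f$ and $g$. A run of letters $g$ is then Newton's method for a subproblem (2.5).

An evaluation of $(f_i,f_i')$ has price $c_i>0$. We write $w_N$ for the first $N$ letters of $w$, $N_i$ for the number of letters $i$ among them, and $c(w_N)=\sum c_iN_i$.

An infinite word in $f,g$ is *balanced* if the numbers of letters $f$ in any two of its blocks of equal length differ by at most one. For $0\le\sigma\le1$ and real $\xi$, the *mechanical word* $w^{\sigma,\xi}$ is defined by

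$$i_m=f\iff\lfloor m\sigma+\xi\rfloor>\lfloor(m-1)\sigma+\xi\rfloor. \tag{2.7}$$

**Theorem 2.2** (Morse and Hedlund [12]; see [9, Section 2.1]). *For each balanced infinite word there is $\rho\in[0,1]$ such that the number of letters $f$ in each block of length $k$ differs from $k\rho$ by at most one. Every finite block of every word $w^{\rho,\xi}$ occurs in the balanced word.*

## 3. Semilocal convergence analysis and the optimal schedule

We first prove five lemmas on majorizing sequences. Given a schedule, set $t_0=0$, and let $t_{m+1}$ be the zero of the affine function

$$p_m(t)=p(t)-\frac12\sum_iK_i(t-t_{\pi_i(m)})^2. \tag{3.1}$$

Its slope is $-a_m$, where $a_m=1-\sum_iK_it_{\pi_i(m)}$. Put $d_m=K(t_\star-t_m)$.

For positive $y_1,\dots,y_n$, let $\Phi_\Delta(y_1,\dots,y_n)$ be the unique $d>0$ with

$$d^2+2\Delta d=\sum_i\kappa_i(y_i-d)_+^2. \tag{3.2}$$

It is nondecreasing in each $y_i$ and nonincreasing in $\Delta$. The function $\Phi_0$ is positively homogeneous.

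**Lemma 3.1.** *Let $2K\eta\le1$. For every schedule, $0=t_0<t_1=\eta<t_2<\dots<t_\star$ and $a_m>0$. Moreover,*

$$a_m(t_{m+1}-t_m)=\tfrac12K_{i_m}(t_m-t_{m'})^2\qquad(m\ge1), \tag{3.3a}$$

$$a_m(t_\star-t_{m+1})=\tfrac12\sum_iK_i(t_\star-t_{\pi_i(m)})^2, \tag{3.3b}$$

$$d_{m+1}=\Phi_\Delta(d_{\pi_1(m)},\dots,d_{\pi_n(m)}). \tag{3.3c}$$

*If every letter occurs infinitely often, then $t_m\to t_\star$. If $\overline d_m$ is the sequence of the limiting case with the same schedule and the same $\kappa_i$, then*

$$d_m\le\overline d_m\le d_m+\Delta. \tag{3.4}$$

*Proof.* We have $p_0(t)=\eta-t$. Suppose that $t_0<\dots<t_m<t_\star$. Then $a_m>1-Kt_\star\ge0$. Evaluating $p_m$ at $t_\star$ gives (3.3b). For $m\ge1$, evaluating it at $t_m$ and using $p_{m-1}(t_m)=0$ gives (3.3a). Hence $t_m<t_{m+1}<t_\star$.

Since $2Kp(t_m)=d_m^2+2\Delta d_m$, the equation $p_m(t_{m+1})=0$ is (3.3c). If all $\pi_i(m)\to\infty$, the same equation shows that $\lim t_m$ is a zero of $p$.

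Finally, (3.2) gives $\Phi_\Delta(y)\le\Phi_0(y)$ and $\Phi_0(y_1+\Delta,\dots,y_n+\Delta)\le\Phi_\Delta(y)+\Delta$. As $d_0=1-\Delta$ and $\overline d_0=1$, (3.4) follows by induction. □

In the limiting case we put $s_m=-\log d_m$.

**Lemma 3.2.** *(i) In the limiting case, every schedule satisfies*

$$d_{N+1}\ge3^{-1-\sum_i\kappa_iN_i}.$$

*(ii) If $K_1=\dots=K_n$ and $2K\eta\le1$, the cyclic schedule $1,2,\dots,n,1,2,\dots$ minimizes every $d_m$. In the limiting case it satisfies*

$$q_n^{-m-n+1}\le d_m\le q_n^{-m},$$

*where $q_n>1$ is the root of $q^{n+1}=q+2$.*

*Proof.* (i) By (3.3c),

$$\sum_i\kappa_i\Big[\big(e^{s-s_{\pi_i(m)}}-1\big)^2-1\Big]\le0\qquad\text{for }s_m\le s\le s_{m+1},$$

because the left side increases with $s$ and vanishes at $s_{m+1}$. Integrate and sum over $0\le m\le N$. For fixed $i$, the points $s_k$ with $k\le N$ and $i_k=i$ cut $[0,s_{N+1}]$ into $N_i+1$ intervals. An interval of length $\tau$ contributes $\kappa_i\Psi(\tau)$, where

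$$\Psi(\tau)=\int_0^\tau(e^{2s}-2e^s)\,ds=\tfrac12(e^\tau-1)(e^\tau-3).$$

This function is convex on $[0,\infty)$, and its tangent at $\log3$ gives $\Psi(\tau)\ge3(\tau-\log3)$. Therefore $\sum_i\kappa_i\big(s_{N+1}-(N_i+1)\log3\big)\le0$, which is (i).

(ii) Put $d_j=d_0$ for $j<0$. The cyclic schedule satisfies $d_{m+1}=\Phi_\Delta(d_m,\dots,d_{m-n+1})$. In any schedule the nonzero $\pi_i(m)$ are distinct, so the $j$th largest of the $\pi_i(m)$ is at most $\max\{m-j+1,0\}$. Since $\Phi_\Delta$ is symmetric and monotone, minimality follows by induction.

For $\Delta=0$ and $q>1$, the sequence $q^{-m}$ solves the cyclic recursion exactly when $\sum_{j=1}^n(q^j-1)^2=n$. Summing the geometric series turns this into $q^{n+1}=q+2$. The stated bounds hold for $1-n\le m\le0$, and they propagate by monotonicity and homogeneity. □

In the next three lemmas, $n=2$ and $\Delta=0$. Put $\alpha=\kappa_1$ and $\beta=\kappa_2$, and call $z_m=s_{\pi_g(m)}-s_{\pi_f(m)}$ the *state*. Then $z_0=0$, and (3.3b) becomes

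$$s_{m+1}=s_{\pi_f(m)}+h(z_m),\qquad h(z)=\log\frac{2(\alpha+\beta e^{-z})}{\alpha+\beta e^{-2z}}. \tag{3.5}$$

Consequently $z_m=T_{i_m}z_{m-1}$, where

$$T_fz=z-h(z),\qquad T_gz=h(z).$$

We have $h(0)=\log2$. The only zero of $h$ is $z_-=-\log(1+\beta^{-1/2})$, and its only fixed point is $z_+=\log(1+\alpha^{-1/2})$. Let $Z=[z_-,z_+]$, with length $|Z|$. In the interior of $Z$ we have $h(z)>\max\{0,z\}$, so differentiating the identity

$$\alpha(e^{h(z)}-1)^2+\beta(e^{h(z)-z}-1)^2=1$$

gives $0<h'<1$ there. Thus $T_f$ and $T_g$ are strictly increasing and 1-Lipschitz on $Z$. They map $Z$ onto $[z_-,0]$ and $[0,z_+]$, respectively.

Let $\mathscr V$ be the set of nondecreasing 1-Lipschitz functions on $Z$. Since $h+T_f$ is the identity,

$$v\in\mathscr V\implies h+v\circ T_f\in\mathscr V\quad\text{and}\quad v\circ T_g\in\mathscr V. \tag{3.6}$$

**Lemma 3.3.** *Let $n=2$ and $\Delta=0$. There exist $\lambda>\log2/(c_f+c_g)$, $\zeta\in(z_-,z_+)$, and $v\in\mathscr V$ with $v(0)=0$, such that*

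$$v=\max\{V_f,V_g\},\qquad V_f=h+v\circ T_f-\lambda c_f,\qquad V_g=v\circ T_g-\lambda c_g, \tag{3.7}$$

*and $V_f(z)-V_g(z)$ has the sign of $z-\zeta$.*

*Proof.* For $v\in\mathscr V$ with $v(0)=0$, form $V_f$ and $V_g$ with

$$\lambda=\max\big\{(h(0)+v(T_f0))/c_f,\ v(T_g0)/c_g\big\}.$$

Then $\max\{V_f,V_g\}$ vanishes at $0$, and it lies in $\mathscr V$ by (3.6). This defines a continuous self-map of a compact convex subset of $C(Z)$. Schauder's theorem gives a solution of (3.7).

Using (3.7) twice at $z=0$, we obtain

$$\lambda(c_f+c_g)\ge\log2+v(T_gT_f0),\qquad\text{where }T_gT_f0>0.$$

So $\lambda>0$, and the stated bound on $\lambda$ will follow once $v$ is known to be strictly increasing.

Suppose that $v$ is constant on a nonempty open interval. Since $V_f\le v$ and $V_f$ is strictly increasing, $v=V_g$ on that interval. Then $v$ is constant on its image under $T_g$, with a value larger by $\lambda c_g$. Repeating this contradicts the boundedness of $v$. Hence $v$ is strictly increasing, and so is

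$$V_f-V_g=(\mathrm{id}-v)\circ h+v\circ T_f+\lambda(c_g-c_f).$$

Finally, $V_f(z_-)=v(z_-)-\lambda c_f$ and $V_g(z_+)=v(z_+)-\lambda c_g$. Thus $V_f-V_g$ is negative at $z_-$ and positive at $z_+$. □

Call $v(z)-V_i(z)\ge0$ the *loss* of the letter $i$ at the state $z$. It vanishes exactly when $i=g$ and $z\le\zeta$, or $i=f$ and $z\ge\zeta$. Let $r(w_N,z)$ be the total loss when $w_N$ is applied from $z_0=z$. The sum telescopes:

$$r(w_N,z)=v(z)+\lambda c(w_N)-\Big[\sum_{k\le N,\ i_k=f}h(z_{k-1})+v(z_N)\Big].$$

By (3.6), the bracket is a function of $z$ belonging to $\mathscr V$. Hence $r(w_N,\cdot)$ is 1-Lipschitz. For $z=0$ the sum in the bracket is $s_{\pi_f(N)}$. Since $|h-v|\le|Z|$, (3.5) gives

$$\big|\,s_{N+1}-\lambda c(w_N)+r(w_N,0)\,\big|\le|Z|. \tag{3.8}$$

**Lemma 3.4.** *Let $n=2$ and $\Delta=0$. There is $\rho\in(0,1)$ with the following properties.*

*(i) For $w=w^{\rho,\xi}$, with any $\xi$, we have $r(w_N,0)\le|Z|$ for all $N$.*

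*(ii) For each $\varepsilon>0$ there is $\delta>0$ such that every schedule with $\limsup r(w_N,0)/N<\delta$ satisfies $\limsup|N_f/N-\rho|\le\varepsilon$.*

*Proof.* The interval $J=[T_f\zeta,T_g\zeta]$ lies in $(z_-,z_+)$ and contains $0$ and $\zeta$ in its interior. From a state in $J$, a letter $g$ without loss leads into $(0,T_g\zeta]$, and a letter $f$ without loss leads into $[T_f\zeta,0)$.

Consider an orbit without loss that starts in $J$. Let $n_k$ count the letters $f$ in its first $k$ steps, and put $y_k=z_k+n_k|J|$. Then

$$n_k|J|<y_{k+1}<(n_k+1)|J|. \tag{3.9}$$

Mark a second such orbit by tildes. We claim that, for every integer $j$,

$$y_k<\tilde y_k+j|J|\implies y_{k+1}<\tilde y_{k+1}+j|J|.$$

The hypothesis forces $n_k\le\tilde n_k+j$. If this inequality is strict, the claim follows from (3.9). Otherwise $z_k<\tilde z_k$. If the two orbits use the same letter, the claim follows by monotonicity. If not, the first uses $g$ and the second uses $f$, and

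$$T_gz_k\le T_g\zeta=T_f\zeta+|J|\le T_f\tilde z_k+|J|,$$

with at least one strict inequality. This proves the claim. It follows that $n_k\le\tilde n_k+2$ for all $k$, and that $n_k\le\tilde n_k+1$ for all $k$ if $z_0<T_g\zeta$.

Let $w^\star$ be the schedule without loss that starts at $0$ and chooses $f$ at $\zeta$. All its states lie in $J$ and are smaller than $T_g\zeta$, so $w^\star$ is balanced. Let $\rho$ be given by Theorem 2.2.

The function $T_gz-z$ has a positive minimum on $[z_-,\zeta]$, and $z-T_fz$ has one on $[\zeta,z_+]$. Thus runs of equal letters have bounded length in all orbits without loss. In particular $0<\rho<1$. Any such orbit is in $J$ by the time its letter first changes.

Call a finite word *lossless* if it has no loss from some state in $Z$. By the preceding estimates, there is $B$ such that the number of letters $f$ in any lossless word of length $k$ differs from $k\rho$ by at most $B$.

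Each prefix of $w^{\rho,\xi}$ occurs in $w^\star$ and is therefore lossless. Since the loss is 1-Lipschitz in the initial state, (i) follows.

For (ii), choose $k\ge2B/\varepsilon$. By compactness, there is $\delta_k>0$ such that every word of length $k$ that is not lossless loses at least $\delta_k$ from every state. Cut the schedule into blocks of length $k$. The upper density of blocks that are not lossless is at most $k\delta/\delta_k$. So $\delta=\varepsilon\delta_k/(2k)$ suffices. □

By (3.8) and Lemma 3.4,

$$\lambda=\max_w\ \limsup_{N\to\infty}\frac{s_{N+1}}{c(w_N)}, \tag{3.10}$$

and every schedule with $s_{N+1}/c(w_N)\to\lambda$ has $N_f/N\to\rho$. Hence $\lambda$ is unique and continuous in the prices, and $\rho$ depends only on $\alpha$ and $\gamma=c_f/c_g$. Each letter $f$ increases $s_{\pi_f}$ by at most $z_+$. Therefore $\lambda c_f\le z_+$, and by symmetry $\lambda c_g\le-z_-$.

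**Lemma 3.5.** *For fixed $\alpha\in(0,1)$, the function $\rho(\gamma)$ is continuous and nonincreasing, and maps $(0,\infty)$ onto $(0,1)$. It is rational outside a set of Hausdorff dimension zero. Moreover, $\lambda c_f\to z_+$ as $\gamma\to\infty$.*

*Proof.* Let prices $\tilde c$ tend to $c$. The schedule $w^{\tilde\rho,0}$ satisfies $s_{N+1}=\tilde\lambda\tilde c(w_N)+O(1)$. By (3.8), its mean loss for the prices $c$ tends to zero. Lemma 3.4(ii) gives $\tilde\rho\to\rho$, which proves continuity.

For $0<\sigma<1$, let $R_k(\sigma)$ be the mean over $\xi\in[0,1]$ of $s_{k+1}-s_k$ for the schedule $w^{\sigma,\xi}$. Note that $s_{k+1}-s_k=h(z_k)-(z_k)_+$ is a 1-Lipschitz function of $z_k$. The first $k$ letters are constant on each arc of values $\xi$ between the points $-m\sigma \bmod 1$, $0\le m\le k$. These points keep their cyclic order while $\sigma$ avoids the fractions with denominator at most $k$. So $R_k$ is affine between consecutive such fractions.

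Restrict $\sigma$ to a compact interval $\Sigma\subset(0,1)$. Runs of equal letters then have length at most some $k_0$. Orbits from $0$ stay in $[T_f^{k_0}0,T_g^{k_0}0]$, where both maps have a Lipschitz constant $\theta<1$. Deleting the first letter of $w^{\sigma,\xi}$ gives $w^{\sigma,\xi+\sigma}$. Hence $R_{k+1}-R_k$ is the mean of a function of the first $k+1$ letters that is bounded by $|Z|\theta^k$. Changing $\sigma$ by $\delta$ changes these letters on a set of values $\xi$ of measure at most $(k+1)^2|\delta|$. It follows that $R_k$ converges to a function $R$, and that both the supremum norm and the Lipschitz constant of $R-R_k$ on $\Sigma$ are $O(k^2\theta^k)$.

The mean of $s_{N+1}/N$ tends to $R(\sigma)$, and the mean of $N_f/N$ is $\sigma$. Thus (3.8) and Lemma 3.4(i) give

$$R(\sigma)\le\Lambda(\sigma):=\lambda\big(c_f\sigma+c_g(1-\sigma)\big),\qquad R(\rho)=\Lambda(\rho). \tag{3.11}$$

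If $\tilde\gamma>\gamma$, then $\tilde\Lambda/\Lambda$ is strictly increasing. By (3.11) it is at most $1$ at $\tilde\rho$ and at least $1$ at $\rho$. So $\tilde\rho\le\rho$.

Next let $c_f=1$ and $c_g\to0$. The periodic schedule with period $g^kf$ gives $\lambda\ge T_g^k0/(1+kc_g)$. Since $T_g^k0\to z_+$, we get $\lambda\to z_+$. If $\rho$ stayed away from $0$, the runs of $g$ in $w^{\rho,0}$ would have length at most some $k_1$. This would give $\lambda\le T_g^{k_1+1}0<z_+$, a contradiction. Hence $\rho\to0$ as $\gamma\to\infty$. By symmetry $\rho\to1$ as $\gamma\to0$.

Finally, suppose that $\rho(\gamma)$ is irrational and interior to $\Sigma$. It is interior to one of $O(k^2)$ intervals on which $R_k$ equals an affine function $H$. By (3.11), the slope of $\Lambda-H$ and its value at $\rho$ are $O(k^2\theta^k)$. So $H$ determines $\Lambda(0)$ and $\Lambda(1)$ up to $O(k^2\theta^k)$. These two numbers are positive, their sum exceeds $\log2$, and

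$$\frac{\gamma}{1+\gamma}=\frac{\Lambda(1)}{\Lambda(0)+\Lambda(1)}.$$

For every $k$, the corresponding values of $\gamma/(1+\gamma)$ are therefore covered by $O(k^2)$ intervals of length $O(k^2\theta^k)$. They form a set of dimension zero. Exhausting $(0,1)$ by countably many intervals $\Sigma$ completes the proof. □

We now return to Eq. (1.2), with any number of parts.

**Theorem 3.1.** *Suppose that (2.1)–(2.3) hold. For every schedule, the iterates (2.6) are well defined, remain in $\overline U(u_0,t_\star)$, and satisfy*

$$\|u_{m+1}-u_m\|\le t_{m+1}-t_m,\qquad\|u^\star-u_m\|\le t_\star-t_m. \tag{3.12}$$

*Both bounds are attained for $f_i=\kappa_ip$ and $u_0=0$. If every letter occurs infinitely often, then $u_m\to u^\star$.*

*Proof.* We may assume that $F'(u_0)=I$. The first bound holds for $m=0$. Suppose it holds for all indices below $m$, and put $A_m=\sum_if_i'(u_{\pi_i(m)})$. Then $\|A_m-I\|\le1-a_m$, so $\|A_m^{-1}\|\le1/a_m$. Subtracting two consecutive equations (2.6) gives, with $i=i_m$,

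$$A_m(u_{m+1}-u_m)=-\big[f_i(u_m)-f_i(u_{m'})-f_i'(u_{m'})(u_m-u_{m'})\big].$$

The right side has norm at most $K_i(t_m-t_{m'})^2/2$, and (3.3a) completes the induction.

If every letter occurs infinitely often, then $u_m$ converges in $\overline U(u_0,t_\star)$, and (2.6) shows that its limit is a zero of $F$. This limit is $u^\star$, and the second bound follows by summation. Any finite schedule can be continued in this way, so the bound holds in general. For $f_i=\kappa_ip$, (2.6) reads $p_m(u_{m+1})=0$, and hence $u_m=t_m$. □

An *algorithm with budget $C$* receives $u_0$, the constants, and all $f_i(u_0)$ and $f_i'(u_0)$ without charge. At each step it chooses an index $i$ and a point $x$ as arbitrary functions of the information received so far, and pays $c_i$ for $(f_i(x),f_i'(x))$. It spends at most $C$ and returns a point.

Let $E(C)$ be the infimum, over these algorithms, of the worst-case distance from the returned point to $u^\star$. The worst case is taken over all problems satisfying (2.1)–(2.3) with $\mathscr X=\mathscr Y=\mathscr D=\ell_1$ and $u_0=0$.

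**Theorem 3.2.** *Let $2K\eta\le1$. For all positive prices and every $C\ge0$,*

$$E(C)=\min\{\,t_\star-t_{N+1}:\ w_N\text{ is a finite schedule with }c(w_N)\le C\,\}. \tag{3.13}$$

*With a minimizing schedule, the scheme (2.6) guarantees this error in every Banach space.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, fix an algorithm and $\omega>0$. Tildes will mark the quantities of Lemma 3.1 for the constants $\eta$ and $\tilde K_i=K_i/(1+\omega)$. The number of evaluations is at most $N_0=C/\min c_i$. We choose a small $\delta>0$ below, depending only on $N_0$ and $\omega$.

Let $e_j$ be the unit vectors of $\ell_1$, and let $\varphi(x)$ be the sum of the coordinates of $x$. We construct integers $0=j_0<j_1<\cdots$ and operators $Q_k$, starting from $Q_0=I$. Put $b_{k+1}=e_{j_k+1}$, and let $\overline Q_k$ be the projection that sets the first $j_k$ coordinates to zero.

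*The answers.* The initial data are $f_i(0)=-\kappa_i\eta b_1$ and $f_i'(0)=\kappa_iI$. Suppose that the $k$th request is $(i_k,x_k)$. Finitely many coordinates separate the points of

$$W=\operatorname{span}\{x_1,\dots,x_k,b_1,\dots,b_k\},$$

so there is a projection $P$ onto $W$ that depends only on those coordinates. Choose $j_k>j_{k-1}$ beyond them, and so large that $\|\overline Q_kP\|\le\delta$. Then $Q_k=\overline Q_k(I-P)$ satisfies

$$\|Q_k-\overline Q_k\|\le\delta,\qquad Q_kx_l=Q_kb_l=0\quad(l\le k),\qquad Q_ke_j=e_j\quad(j>j_k). \tag{3.14}$$

Define

$$\varphi_k=\varphi\circ(Q_{k'}-Q_k),\qquad\psi_k(x)=\varphi_k(x)\,Q_kx+\tfrac12\varphi_k(x)^2\,b_{k+1}.$$

With $i=i_k$, answer by the value and derivative at $x_k$ of

$$\kappa_i(x-\eta b_1)-\tilde K_i\sum_{l\le k,\ i_l=i}\psi_l(x).$$

*The problem.* After any number $N\le N_0$ of answers, take $b=e_j$ with $j>j_N+1$, and set

$$f_i(x)=\kappa_i(x-\eta b_1)-\tilde K_i\Big[\sum_{l\le N,\ i_l=i}\psi_l(x)+\tfrac12\varphi(Q_{\pi_i(N)}x)^2\,b\Big]. \tag{3.15}$$

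The terms added to $f_{i_k}$ after the $k$th answer are homogeneous quadratic expressions in vectors $Q_lx$ with $l\ge k$. By (3.14), they vanish at $x_k$ together with their derivatives. So (3.15) agrees with all the answers, whichever $b$ is chosen.

To check (2.2), first replace every $Q_k$ by $\overline Q_k$. The integers $j_l$ with $i_l=i$ cut the coordinates into consecutive blocks, the last of which is infinite. For $j\le k$, the second derivative of the bracket in (3.15) maps $(e_j,e_k)$ to

* $e_k$, if $j$ and $k$ lie in different blocks;
* $b_{l+1}$, if both lie in the block ending at $j_l$;
* $b$, if both lie in the last block.

This bilinear map has norm $1$ on $\ell_1$. Restoring the $Q_k$ changes it by $O((N_0+1)\delta)$, so its norm is at most $1+\omega$ for small $\delta$. Since $F'(0)=I$ and $\|F(0)\|=\eta$, conditions (2.1)–(2.3) hold.

*The solution.* Let $N$ be the number of answers after which the algorithm stops, and put

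$$u=\sum_{k=1}^{N+1}(\tilde t_k-\tilde t_{k-1})\,b_k+(\tilde t_\star-\tilde t_{N+1})\,b.$$

By (3.14), $Q_k$ deletes the first $k$ terms of this sum. Hence $\varphi(Q_ku)=\tilde t_\star-\tilde t_k$ and $\varphi_k(u)=\tilde t_k-\tilde t_{k'}$. The vector $F(u)$ is a combination of $b_1,\dots,b_{N+1},b$. The coefficient of $b_1$ is $\tilde t_1-\eta=0$. The coefficients of $b_{m+1}$, for $1\le m\le N$, and of $b$ are

$$\tilde a_m(\tilde t_{m+1}-\tilde t_m)-\tfrac12\tilde K_{i_m}(\tilde t_m-\tilde t_{m'})^2\qquad\text{and}\qquad\tilde a_N(\tilde t_\star-\tilde t_{N+1})-\tfrac12\sum_i\tilde K_i(\tilde t_\star-\tilde t_{\pi_i(N)})^2.$$

They vanish by (3.3a) and (3.3b). Since $\|u\|=\tilde t_\star\le t_\star$, we have $u=u^\star$.

Two choices of $b$ lead to the same returned point, and to solutions at distance $2(\tilde t_\star-\tilde t_{N+1})$. For one of them the error is at least $\tilde t_\star-\tilde t_{N+1}$. Only finitely many schedules cost at most $C$, so letting $\omega\to0$ proves (3.13). □

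**Theorem 3.3.** *Let $c_i=\kappa_i$, so that a Newton step has price $1$.*

*(i) If $2K\eta=1$, then $KE(C)\ge3^{-1-C}$ for all $n$ and all $K_i$.*

*(ii) If $K_1=\dots=K_n$ and $2K\eta\le1$, the scheme (2.6) with the cyclic schedule attains $E(C)$ for every $C$. If in addition $2K\eta=1$, then*

$$q_n^{-\lfloor nC\rfloor-n}\le KE(C)\le q_n^{-\lfloor nC\rfloor-1}.$$

*The factor $q_n^n$ increases from $2$ to the limit $3$, so the base $3$ in (i) is best possible.*

*Proof.* Combine Theorem 3.2 with Lemma 3.2. The roots $q_n$ decrease from $q_1=2$ to the limit $1$, and $q_n^n=1+2/q_n$. □

For two parts we write $M=K_1$ and $L=K_2$, as in [1].

**Theorem 3.4.** *Let $F=f+g$ and $2(M+L)\eta=1$, and put $A=(1+\sqrt{K/M})(1+\sqrt{K/L})$. For all prices $c_f,c_g>0$ there exist $\lambda>\log2/(c_f+c_g)$ and $\rho\in(0,1)$ with the following properties.*

*(i) For every $C\ge0$,*

$$A^{-1}e^{-\lambda C}\le KE(C)\le A^3e^{-\lambda C}.$$

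*The scheme (2.6) achieves the upper bound for all $C$ with the single schedule*

$$i_m=f\iff\lfloor m\rho\rfloor>\lfloor(m-1)\rho\rfloor.$$

*Newton's method has the smaller exponent $\log2/(c_f+c_g)$.*

*(ii) Every schedule whose worst-case error after $N$ evaluations is $e^{-(\lambda+o(1))c(w_N)}$ satisfies $N_f/N\to\rho$.*

*(iii) For fixed $M/L$, the frequency $\rho$ is a continuous nonincreasing function of $c_f/c_g$ onto $(0,1)$. It is rational and locally constant outside a set of Hausdorff dimension zero. For uncountably many price ratios, no eventually periodic schedule attains the exponent $\lambda$.*

*Proof.* Note that $A=e^{|Z|}$. By (3.8), every schedule has $d_{N+1}\ge A^{-1}e^{-\lambda c(w_N)}$. By Lemma 3.4(i), the schedule $w^{\rho,0}$ has $d_{N+1}\le A^2e^{-\lambda c(w_N)}$. Its longest prefix of price at most $C$ has price greater than $C-\max\{c_f,c_g\}$, and $\lambda\max\{c_f,c_g\}\le|Z|$. Theorems 2.1 and 3.2 now give (i).

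Part (ii) follows from (3.8), Lemma 3.4(ii), and the sharpness of (3.12).

Part (iii) follows from Lemma 3.5. The level sets of rational values are intervals, with countably many endpoints in all. Every irrational value in $(0,1)$ is taken, whereas an eventually periodic schedule has a rational frequency. □

The exponent $\lambda$ also governs the cost when the Kantorovich inequality is strict.

**Theorem 3.5.** *Let $F=f+g$, $3/8\le K\eta\le1/2$, and $0<\varepsilon\le1/2$. Let $\lambda$ be the exponent of Theorem 3.4 for the same $M$, $L$ and prices. The least budget $C$ with $KE(C)\le\varepsilon$ is*

$$\frac1\lambda\log\frac1{\Delta+\varepsilon}+(c_f+c_g)\log_2\log_2\Big(2+\frac\Delta\varepsilon\Big)+O(1), \tag{3.16}$$

*where the bound on the last term depends only on $M/L$, $c_f$ and $c_g$.*

*Proof.* By Theorem 3.2, it suffices to consider schedules.

For the upper bound, follow $w^{\rho,0}$ until $\overline d_{m+1}\le\Delta+\varepsilon$. This costs at most the first term of (3.16) plus $O(1)$, and $d_{m+1}\le\Delta+\varepsilon$ by (3.4). Then append pairs $fg$. Each pair replaces the current value $d$ by at most

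$$\Phi_\Delta(d,d)=\frac{d^2}{2(\Delta+d)}.$$

One pair gives $d\le\max\{\Delta,\varepsilon\}$. If $\Delta>\varepsilon$, then $j$ further pairs give $d\le2\Delta\cdot2^{-2^j}$, which proves the upper bound.

Conversely, suppose that $d_{N+1}\le\varepsilon$, and let $m\ge0$ be the first index with $d_{m+1}\le\max\{\Delta,\varepsilon\}$. By (3.4), $\overline d_{m+1}\le2(\Delta+\varepsilon)$. By (3.8), $c(w_m)$ is at least the first term of (3.16) minus $O(1)$. This settles the case $\Delta\le\varepsilon$.

Let $\Delta>\varepsilon$. Since $\Delta\le1/2$, all of $d_0,\dots,d_m$ are at least $\Delta$. Fix a letter $i$. For $k\ge m$, (3.3c) gives

$$\kappa_i(d_{\pi_i(k)}-d_{k+1})^2\le3\Delta d_{k+1},\qquad\text{and hence}\qquad\kappa_id_{\pi_i(k)}^2\le9\Delta d_{k+1}.$$

Thus $y_k=\kappa_id_k/(9\Delta)$ satisfies $y_{k+1}\ge y_{\pi_i(k)}^2$. If $i$ occurs $j$ times among $i_{m+1},\dots,i_N$, then

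$$(\kappa_i/9)^{2^{j+1}}\le y_{N+1}\le\frac{\varepsilon}{9\Delta}.$$

So $j\ge\log_2\log_2(2+\Delta/\varepsilon)-O(1)$ for each of the two letters. □

**Remark 3.1.** In the limiting case, apply (2.5) to $f=\alpha p$ and $g=\beta p$, taking at each step the root between $u_m$ and $t_\star$. Each step divides the error by $1+\sqrt{K/M}=e^{z_+}$. By Lemma 3.5, this is the limit of the optimal factor $e^{\lambda c_f}$ as $c_g/c_f\to0$. Thus (2.5) corresponds to the end of the staircase at which $g$ is free.

The scheme (2.6) needs one linear solve per evaluation, which our model does not charge. The lower bounds make no claim about Hilbert spaces, a fixed finite dimension, or the smaller classes defined by the center-Lipschitz constants of [1].

**Example 3.1.** Let $2K\eta=1$.

(a) For $n=2$, $3$ and $10$ parts with equal constants and prices, the optimal factors $q_n^n$ are approximately $2.315$, $2.478$ and $2.804$. Newton's method gives $2$ for the same number of evaluations.

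(b) Let $M:L=1:8$, the ratio in Example 3.1 of [1]. On the scalar problem of Remark 3.1, the scheme (2.5) gains a factor $4$ for one evaluation of $f$ and the exact solution of a nonlinear subproblem.

Now repeat the word $fgg$, and follow the pair $(y_1,y_2)=(d_{\pi_f},d_{\pi_g})$. Each letter replaces its own entry by $\Phi_0(y_1,y_2)$. This equals

$$\frac{y_1^2+8y_2^2}{2(y_1+8y_2)}$$

whenever that number is smaller than both entries. Starting from $(1,\,0.3625)$, the three letters produce the values $0.26298$, $0.17711$ and $0.09528$, to five decimals. The resulting pair is at most $0.263\cdot(1,\,0.3625)$ in each entry. By monotonicity and homogeneity, the error after $k$ periods is $O(0.263^k)$ for every problem satisfying (2.1)–(2.3).

Two evaluations of $g$ per evaluation of $f$ therefore give an asymptotic factor above $3.8$, close to the factor $4$ of the exact subproblem. For every six evaluations the factor exceeds $14.4$, against $8$ for Newton's method.
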